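# Why Wasserstein ABC needs a factorial number of simulations to handle model choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robert, Marin and Pillai (2011) showed that approximate Bayesian computation (ABC) based on summary statistics does not recover the Bayes factor, and noted that comparing whole datasets would remove the obstruction. We determine what this remedy costs when datasets are compared by a Wasserstein distance of any order. Take $n$ independent observations in $\mathbb R^d$ from the smaller of two nested regular models, and spend $(n!)^\gamma$ simulations per acceptance, with $\gamma>0$. If $\gamma>d/4-1$, the ABC Bayes factor is asymptotically exact. If $\gamma<d/4-1$, and an explicit constant does not vanish, the ABC posterior probability of the *wrong* model tends to one. For separated models, the threshold for recovering the Bayes factor is $\gamma=d/2-1$. The failure affects Gaussian Markov random fields, for which summary-based ABC is exact. In a normal example with $d\ge7$, it holds at every budget between $n^{2/d}$ and the factorial threshold.

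**Keywords:** likelihood-free methods, Bayes factor, Bayesian model choice, Wasserstein distance, optimal matching.

## 1 Introduction

ABC replaces the evaluation of a likelihood by the comparison of observed and simulated data (Tavaré et al., 1997; Pritchard et al., 1999). It is routinely used to choose between models, the share of accepted simulations coming from a model being reported as its posterior probability.

Robert, Marin and Pillai (2011) showed that this share converges to the wrong quantity when the comparison goes through summary statistics. Gibbs random fields are an exception (Grelaud et al., 2009). Marin et al. (2014) then characterised the summaries that at least select the true model asymptotically.

The 2011 paper ends by observing, after Sousa et al. (2009), that the problem disappears when the sample is not reduced. For continuous observations, a standard way to avoid reduction is the Wasserstein ABC of Bernton et al. (2019), and two kinds of results support it.

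- For a fixed sample, it converges to the exact posterior as the tolerance vanishes (Bernton et al., 2019, Proposition 3.1).
- For a growing sample and a slowly decreasing tolerance, it concentrates at the true parameter (Bernton et al., 2019; Legramanti et al., 2025). It also selects the true model among well separated ones (Grazian, 2024, Theorem 3.1).

These results do not say how much computation brings the ABC Bayes factor close to the exact one. Nor do they say whether a true null hypothesis survives a test against a larger model when only the closest simulations are kept.

We answer both questions. For nested models in dimension $d\ge5$, exactness sets in at $(n!)^{d/4-1+o(1)}$ simulations per acceptance, whatever the order of the distance. At smaller powers of $n!$, the method typically reports overwhelming evidence against the true model. This is worse than the defect found in 2011. A Bayes factor based on a summary is still a likelihood ratio, so the prior probability that it favours the wrong model by a factor $k$ is at most $1/k$.

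Some ingredients of the mechanism are known. A tolerance acts like noise added to the model (Wilkinson, 2013; Fearnhead and Prangle, 2012), and a tolerance imposed on each observation biases estimators (Dean et al., 2014). Nearest neighbours in high dimension favour the less dispersed population (Hall et al., 2005). Empirical transport costs are biased (Bellemare et al., 2017; Papp and Sherlock, 2022). The new difficulty is that a Wasserstein ball is a union of $n!$ overlapping balls. The overlaps can change its log-probability by much more than the term that decides between the models, and we have to show that their effect cancels from the Bayes factor.

Section 2 describes the method and the models. Section 3 computes the discrepancy between the ABC and exact likelihoods, and Section 4 derives the two thresholds. Section 5 treats Markov random fields, Section 6 treats smaller budgets in examples, and Section 7 concludes with a correction.

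## 2 Wasserstein ABC and model choice

The data $\mathbf y=(y_1,\dots,y_n)$ are iid from a law $P_0$ with density $f_0$ on $\mathbb R^d$. For $p\ge1$, let
$$
W_p(\mathbf y,\mathbf z)^p=\min_\tau\frac1n\sum_{i=1}^n|y_i-z_{\tau(i)}|^p,
$$
where $\tau$ ranges over permutations and $|\cdot|$ is the Euclidean norm. Two models, with priors $\pi_1,\pi_2$, have prior probability $1/2$ each.

> **Algorithm 1 (Wasserstein ABC model choice).** Draw a model index $m$, a parameter $\theta\sim\pi_m$, and an iid sample $\mathbf z$ of size $n$ from model $m$ at $\theta$. Record $m$ if $W_p(\mathbf y,\mathbf z)\le\epsilon$. Repeat.

For a model with densities $f_\theta$, the exact and ABC likelihoods are
$$
L(\theta)=\prod_{i=1}^n f_\theta(y_i),\qquad L^\epsilon(\theta)=\mathbb P_\theta\{W_p(\mathbf y,\mathbf z)\le\epsilon\mid\mathbf y\}.
$$
Let $w_m$ and $w_m^\epsilon$ be their integrals against $\pi_m$, and put $B_{12}=w_1/w_2$ and $B_{12}^\epsilon=w_1^\epsilon/w_2^\epsilon$. The odds produced by Algorithm 1 converge to $B_{12}^\epsilon$ as acceptances accumulate. We study this limit, so Monte Carlo error plays no part in the results.

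As in practice, the tolerance is a quantile of the simulated distances. Given a rate $\alpha_n$, we choose $\epsilon=\epsilon_n(\mathbf y)$ so that
$$
(w_1^\epsilon+w_2^\epsilon)/2=\alpha_n .
$$
One acceptance then costs $1/\alpha_n$ simulations on average.

We call a model *regular* if:

- its parameter set $\Theta\subset\mathbb R^q$ is compact and convex;
- its prior has a continuous positive density on $\Theta$ relative to its affine hull, a single point being allowed;
- $V_\theta(x)=\log f_\theta(x)$ is smooth on a neighbourhood of $\Theta\times\mathbb R^d$, and this function and each of its derivatives are bounded by a polynomial in $|x|$, uniformly on $\Theta$.

In Sections 3 to 5, $f_0$ is bounded, has moments of all orders, and belongs to some regular model. Normal families and normal mixtures are examples. We write $\nabla$ and $\Delta$ for the gradient and Laplacian in $x$, and $\partial$ for the gradient in $\theta$. The positive constants $c,C$ may change from line to line.

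## 3 The discrepancy between the two likelihoods

For a smooth function $V$, define
$$
J(V)=\frac12\int\big(\Delta V+|\nabla V|^2\big)\,dP_0,\qquad J(\theta)=J(V_\theta)=\frac12\int\frac{\Delta f_\theta}{f_\theta}\,dP_0,
$$
and let
$$
\kappa=\frac1d\Big(\frac pd\Big)^{2/p}\,\frac{\Gamma((d+2)/p)}{\Gamma(d/p)} .
$$
Thus $\kappa=1/d$ for $p=2$ and $\kappa=(d+1)/d^2$ for $p=1$. With $\lambda_0=d/(p\epsilon^p)$, a vector $\xi$ with density proportional to $e^{-\lambda_0|\xi|^p}$ has $\mathbb E|\xi|^p=\epsilon^p$ and covariance $\kappa\epsilon^2I_d$.

**Theorem 1.** *Let $p\ge1$ and $\epsilon=n^{-a+o_P(1)}$ with $a>1/d$. There is a quantity $Z$, which does not depend on the model, such that*
$$
\log Z=n\log(n\epsilon^d)+O_P(n)\tag{1}
$$
*and, for every regular model, uniformly in $\theta$,*
$$
\log L^\epsilon(\theta)=\log Z+\log L(\theta)+\kappa n\epsilon^2\{J(\theta)+o_P(1)\}+O_P(\log n),\tag{2}
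$$
$$
\partial\log L^\epsilon(\theta)=\partial\log L(\theta)+\kappa n\epsilon^2\{\partial J(\theta)+o_P(1)\}+O_P(\log^2n).\tag{3}
$$
*If $a>1/2$, the last term of (2) can be replaced by $o_P(1)$.*

The term $\kappa n\epsilon^2J(\theta)$ plays the role of the discrepancy ratio $g_1/g_2$ of Robert, Marin and Pillai. The proof confines the overlaps to small clusters of observations and then uses the random orientation of these clusters.

*Proof.* Write $X\lesssim Y$ for $X\le n^{o_P(1)}Y$. All estimates are uniform in the parameters that appear in them and hold on events of probability tending to one.

Put $u=n\epsilon^p$, $F(\mathbf z)=nW_p(\mathbf y,\mathbf z)^p$ and $r=n^{-a+\delta}$. Since $ad>1$, we may fix $\delta>0$ so small that
$$
r^3/\epsilon^2\le n^{-c},\qquad nr^d(r/\epsilon)^{3p}\le n^{-c}.\tag{4}
$$
Call $V$ *admissible* if $V=t_0V_\theta+t\cdot\partial V_\theta$ with $\theta\in\Theta$ and $|t_0|,|t|\le\log^2n$. Set
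$$
S_V(\mathbf z)=\sum_i\{V(z_i)-V(y_i)\}.
$$
The moment condition gives $\max_i|y_i|\lesssim1$. Hence an admissible $V$ and its first three derivatives are $\lesssim1$ in absolute value within distance one of the data.

**Step 1: clusters.** Start from the open balls $B(y_i,r)$. As long as two balls intersect, replace the first such pair, in the order of the indices, by the smallest ball containing both. This is the usual merging construction for balls (see, e.g., Sandier, 1998). It ends with a partition of the indices into clusters $G$ and with disjoint balls $B_G$. The ball $B_G$ has centre $c_G$, has radius at most $|G|r$, and contains $B(y_i,r)$ for $i\in G$.

If a cluster has more than $k$ points, then at some stage a ball of radius at most $2kr$ contained more than $k$ observations. This has probability at most $n(C_knr^d)^k$, which tends to zero for a large fixed $k$. We may therefore assume that $|G|\le k$ for all $G$.

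Let $N$ be the number of observations in clusters with $|G|\ge2$. Each of them has another observation within distance $2kr$, so Markov's inequality gives $N\lesssim n^2r^d$. By (4),
$$
N(r/\epsilon)^{3p}\le n^{1-c},\qquad Nr^2\le n^{-c}\,n\epsilon^2.\tag{5}
$$

If each $B_G$ contains exactly $|G|$ points of $\mathbf z$, let $F_G$ be the optimal cost of matching these points with $(y_i)_{i\in G}$, and put $F^\circ=\sum_GF_G$. Otherwise put $F^\circ=\infty$. Then $F\le F^\circ$, with equality whenever all edges of some optimal matching are shorter than $r$. Define
$$
Z(V)=\int_{F^\circ\le u}e^{S_V}d\mathbf z,\qquad Z_\lambda(V)=\int e^{S_V-\lambda F^\circ}d\mathbf z,\qquad Z=Z(0).
$$
The second integral factorises:
$$
Z_\lambda(V)=n!\prod_G\frac1{|G|!}\int_{B_G^{|G|}}\exp\Big[\sum_{i\in G}\{V(z_i)-V(y_i)\}-\lambda F_G\Big]\,d\mathbf z_G.\tag{6}
$$

**Step 2: removing the constraint.** Let $V$ be admissible and $\lambda\in[\lambda_0/2,2\lambda_0]$. Under the probability proportional to $e^{S_V-\lambda F^\circ}$, the costs $F_G$ are independent.

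For a singleton, the displacement $\xi$ has density proportional to $\{1+o(1)\}e^{-\lambda|\xi|^p}$ on $|\xi|<r$. The first three moments of $\lambda|\xi|^p$ therefore tend to those of a gamma variable of shape $d/p$. Every other cluster has $F_G\le Cr^p$. By (5), $F^\circ$ has mean $\{1+o(1)\}nd/(p\lambda)$ and variance of order $n\epsilon^{2p}$, and the third absolute central moments of the $F_G$ sum to $O(n\epsilon^{3p})$.

Consequently there is a $\lambda_V=\lambda_0\{1+o(1)\}$ at which the mean equals $u$. It minimises the convex function $\lambda\mapsto\lambda u+\log Z_\lambda(V)$. At $\lambda_V$, the Berry–Esseen inequality gives probability at least $n^{-1/2}$ to the event $u-C\epsilon^p\le F^\circ\le u$, provided $C$ is large. Hence
$$
cn^{-1/2}e^{\lambda_Vu}Z_{\lambda_V}(V)\le Z(V)\le e^{\lambda_Vu}Z_{\lambda_V}(V).\tag{7}
$$
For $V=0$, the integral attached to $G$ in (6) lies between $(c\epsilon^d)^{|G|}$ and $|G|!\,(C\epsilon^d)^{|G|}$. Since $\lambda u=O(n)$, this proves (1).

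**Step 3: long edges are negligible.** Take $V=V_\theta$ and $\lambda=\lambda_V$, and let $\nu$ be the probability proportional to $e^{-\lambda F}\prod_if_\theta(z_i)$.

Fix $z_2,\dots,z_n$. Let $F_{-i}$ be the optimal cost of matching them with the observations other than $y_i$, and let $j$ minimise $F_{-i}$. If an optimal matching has an edge of length at least $r$ at $z_1$, then $F\ge F_{-j}+r^p$. If $z_1\in B(y_j,\epsilon)$, then $F\le F_{-j}+\epsilon^p$. The conditional $\nu$-probability of a long edge at $z_1$ is thus at most
$$
\frac{e^{-\lambda(r^p-\epsilon^p)}}{\min_i\int_{B(y_i,\epsilon)}f_\theta}\le\exp(-n^{p\delta/2}),
$$
because $\lambda r^p=n^{p\delta+o_P(1)}$ and $|V_\theta|\lesssim1$ near the data.

A union bound gives $\nu(F\ne F^\circ)\le e^{-n^c}$. In particular $\int e^{S_V-\lambda F}d\mathbf z\le2Z_\lambda(V)$, and (7) yields
$$
\int_{F\le u<F^\circ}e^{S_V}d\mathbf z\le2e^{-n^c}e^{\lambda u}Z_\lambda(V)\le C\sqrt n\,e^{-n^c}Z(V).
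$$
On the compact set $\{F\le u\}$, the vector $S_{\partial V_\theta}$ is bounded by a power of $n$. Therefore
$$
\log\frac{L^\epsilon(\theta)}{L(\theta)}=\log Z(V_\theta)+o_P(1),\tag{8}
$$
$$
\partial\log\frac{L^\epsilon(\theta)}{L(\theta)}=\frac{\partial}{\partial t}\log Z(V_\theta+t\cdot\partial V_\theta)\Big|_{t=0}+o_P(1).\tag{9}
$$

**Step 4: the overlaps cancel.** Let $\lambda=\lambda_0\{1+o(1)\}$. By (6), $\log Z_\lambda(V)-\log Z_\lambda(0)$ is a sum over clusters. By Taylor's formula and rotational symmetry, a singleton $\{i\}$ contributes
$$
\tfrac12v_\lambda\,(\Delta V+|\nabla V|^2)(y_i)
$$
up to an error $\lesssim r^3$. Here $v_\lambda=\kappa\epsilon^2\{1+o(1)\}$ does not depend on $i$.

A larger cluster contributes $\nabla V(c_G)\cdot m_G(\lambda)$ up to an error $\lesssim r^2$. Here $m_G(\lambda)$ is the mean of $\sum_{i\in G}(z_i-y_i)$ under the density proportional to $e^{-\lambda F_G}$ on $B_G^{|G|}$. The bound $|m_G|\le Cr$ is too weak to be summed. We claim that
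$$
\Big|\sum_{|G|\ge2}\nabla V(c_G)\cdot m_G(\lambda)\Big|\lesssim Nr^2+\sqrt N\,r.\tag{10}
$$

Replace the observations of one cluster by their reflections $2c_G-y_i$. The intermediate balls of this cluster are reflected and remain inside $B_G$. The merging procedure therefore performs the same sequence of merges and returns the same clusters and final balls.

This map is an involution, and it preserves Lebesgue measure. Indeed, in coordinates consisting of one observation of the cluster and its differences with the others, it changes the sign of the differences and translates that observation by a function of them. The map also changes $m_G(\lambda)$ into $-m_G(\lambda)$.

Condition on $\mathbf y$ up to these reflections. The orientations of the clusters are then independent. The two orientations of $G$ have probabilities in the ratio $\prod_{i\in G}f_0(y_i)/f_0(2c_G-y_i)$, whose logarithm is $\lesssim r$ in absolute value. The terms in (10) are thus independent, of size $\lesssim r$, with means of size $\lesssim r^2$. For fixed $V$ and $\lambda$, Hoeffding's inequality gives (10) outside an event of probability $e^{-\log^2n}$.

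The sum in (10) is linear in $(t_0,t)$, and it is Lipschitz in $(\theta,\lambda)\in\Theta\times[1,n^{ap+1}]$ with a constant polynomial in $n$. A union bound over a grid of polynomial size makes (10) uniform. In particular it holds at data-dependent values of $\lambda$.

By (4) and (5), the Taylor errors and the sum (10) add up to at most $n^{-c}(1+n\epsilon^2)$. So does the cost of extending the sum over singletons to all $i$. The uniform law of large numbers now gives
$$
\log\frac{Z_\lambda(V)}{Z_\lambda(0)}=\kappa n\epsilon^2\{J(V)+T^2o_P(1)\}+o_P(1),\qquad T=1+|t_0|+|t|.
$$
By (7), $\log Z(V)$ and $\log Z(0)$ are, up to $O(\log n)$, minima over $\lambda$, and both minima are attained at $\lambda_0\{1+o(1)\}$. Hence
$$
\Lambda(V):=\log\frac{Z(V)}{Z}=\kappa n\epsilon^2\{J(V)+T^2o_P(1)\}+O_P(\log n).\tag{11}
$$
Together with (8), this proves (2).

**Step 5: convexity.** The functional $\Lambda$ is convex and $\Lambda(0)=0$. Each partial derivative in (9) therefore lies between the difference quotients with steps $-s$ and $s$. By (11), these equal the corresponding coordinate of
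$$
\kappa n\epsilon^2\{\partial J(\theta)+O(s)+o_P(1)/s\}+O_P(\log n)/s.
$$
Letting $s\to0$ slowly, with $s\ge1/\log n$, proves (3).

Finally, if $a>1/2$, take $t_0=\log^2n$. Then (11) gives $\Lambda(\pm t_0V_\theta)=O_P(\log n)$, while
$$
-\Lambda(-t_0V_\theta)/t_0\le\Lambda(V_\theta)\le\Lambda(t_0V_\theta)/t_0.
$$
So $\Lambda(V_\theta)=o_P(1)$. ∎

## 4 The cost of the Bayes factor

We say that two regular models are *nested at the truth* when:

- model 2 is identifiable, and $f_0=f_{\theta_0}$ with $\theta_0$ interior to $\Theta\subset\mathbb R^q$;
- the Fisher information $\mathcal I$, that is, the Hessian at $\theta_0$ of $\mathrm{KL}(\theta)=\int\log(f_0/f_\theta)\,dP_0$, is nonsingular;
- model 1 is the restriction of model 2 to $\Theta\cap(\theta_0+E)$, where $E$ is a subspace of dimension $q_1<q$.

Model 1 is then the one to select. Put $|v|_{\mathcal I}^2=v^{\mathsf T}\mathcal Iv$ and
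$$
b=\partial J(\theta_0)=-\frac12\int\Delta(\partial V_{\theta_0})\,dP_0,\qquad \mathcal D=\min_{v\in E}|\mathcal I^{-1}b-v|_{\mathcal I}^2.\tag{12}
$$
The second expression for $b$ follows by integration by parts.

Adding a small isotropic noise to the observations moves $f_0$ in the direction $\Delta f_0/2$, and $-\mathcal I^{-1}b$ is the resulting change in the best-fitting parameter. Thus $\mathcal D>0$ exactly when model 2 absorbs such noise better than model 1. The case $\mathcal D=0$ requires $q-q_1$ equations to hold.

**Theorem 2.** *Consider two regular models and any $p\ge1$. Let $\alpha_n=(n!)^{-\gamma+o(1)}$ with $\gamma>0$. Then $\epsilon=n^{-(1+\gamma)/d+o_P(1)}$, and the following hold.*

*(a) Suppose the models are nested at the truth. The exact Bayes factor satisfies $\log B_{12}=\frac12(q-q_1)\log n+O_P(1)$. If $\gamma>d/4-1$, then $B_{12}^\epsilon/B_{12}\to1$ in probability. If $\gamma<d/4-1$, then*
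$$
\log B_{12}^\epsilon=-\big\{\tfrac12\kappa^2\mathcal D+o_P(1)\big\}\,n\epsilon^4,\qquad n\epsilon^4=n^{1-4(1+\gamma)/d+o_P(1)}.
$$
*In the latter case, when $\mathcal D>0$, the ABC posterior probability of model 1 tends to zero, while its exact posterior probability tends to one.*

*(b) For any pair of regular models, $B_{12}^\epsilon/B_{12}\to1$ in probability if $\gamma>d/2-1$. If $\gamma<d/2-1$ and the Kullback–Leibler divergence has a unique minimiser $\theta_m^*$ in each model, then*
$$
\log\frac{B_{12}^\epsilon}{B_{12}}=\kappa\{J_1(\theta_1^*)-J_2(\theta_2^*)+o_P(1)\}\,n\epsilon^2,
$$
*where $J_m$ is the function $J$ of model $m$. This diverges whenever $J_1(\theta_1^*)\ne J_2(\theta_2^*)$.*

*Proof.* Since $\log L(\theta)=O_P(n)$ uniformly, (1) and (2) show that the tolerance $n^{-a}$ gives
$$
L^\epsilon(\theta)=(n!)^{1-ad+o_P(1)}\quad\text{uniformly in }\theta.\tag{13}
$$
The acceptance rate is monotone in the tolerance, so $\epsilon=n^{-a+o_P(1)}$ with $a=(1+\gamma)/d$. The two thresholds correspond to $a=1/4$ and $a=1/2$.

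(a) The assumptions give $c|\theta-\theta_0|^2\le\mathrm{KL}(\theta)\le C|\theta-\theta_0|^2$ on $\Theta$. The scores form a Donsker class (van der Vaart, 1998, Example 19.7), so $\partial\log L+n\,\partial\mathrm{KL}=O_P(\sqrt n)$ uniformly. Integrating along segments,
$$
\log\frac{L(\theta)}{L(\theta_0)}=-n\,\mathrm{KL}(\theta)+O_P(\sqrt n)\,|\theta-\theta_0|.\tag{14}
$$
This gives the order of $B_{12}$. It also shows that the posterior mean of $\exp(\sqrt n|\theta-\theta_0|)$ is $O_P(1)$ in both models.

If $a>1/4$, then $n\epsilon^2=o_P(\sqrt n)$, and integrating (3) gives
$$
\log\frac{L^\epsilon(\theta)}{L^\epsilon(\theta_0)}=\log\frac{L(\theta)}{L(\theta_0)}+o_P(\sqrt n)\,|\theta-\theta_0|.
$$
Hence $w_m^\epsilon/w_m=\{1+o_P(1)\}L^\epsilon(\theta_0)/L(\theta_0)$ for both $m$, and $B_{12}^\epsilon/B_{12}\to1$.

If $a<1/4$, then $\sqrt n=o_P(n\epsilon^2)$, and (3) and (14) give
$$
\log\frac{L^\epsilon(\theta)}{L^\epsilon(\theta_0)}=-n\,\mathrm{KL}(\theta)+\kappa n\epsilon^2\{J(\theta)-J(\theta_0)+o_P(1)|\theta-\theta_0|\}.
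$$
Write $\theta=\theta_0+\kappa\epsilon^2v$. The right side is at most $n\epsilon^4(C|v|-c|v|^2)$ on all of $\Theta$. Uniformly for bounded $v$, it equals
$$
\kappa^2n\epsilon^4\big\{b\cdot v-\tfrac12|v|_{\mathcal I}^2+o_P(1)\big\}.
$$
The maximum of $b\cdot v-\frac12|v|_{\mathcal I}^2$ is $\frac12|\mathcal I^{-1}b|_{\mathcal I}^2$ over $\mathbb R^q$, and is smaller by $\mathcal D/2$ over $E$.

Bound each $w_m^\epsilon$ above by the supremum of its integrand, and below by the integral over a small fixed ball in $v$ around the maximiser. That ball has prior mass at least $n^{-C}$, and $\log n=o_P(n\epsilon^4)$. The formula follows.

(b) By (2), $w_m^\epsilon/(Zw_m)$ is the exact posterior mean of
$$
\exp\big[\kappa n\epsilon^2\{J_m(\theta)+o_P(1)\}+O_P(\log n)\big].
$$
If $a>1/2$, the exponent is uniformly $o_P(1)$, by the last assertion of Theorem 1. If $a<1/2$, then $\log n=o_P(n\epsilon^2)$ and $n\epsilon^2=o_P(n)$. The uniform law of large numbers shows that the posterior mass outside any neighbourhood of $\theta_m^*$ is at most $e^{-cn}$. Continuity of $J_m$ completes the proof. ∎

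By (13), the cost is the same, to this order, at every parameter value. It cannot be avoided by proposing better parameters through MCMC or sequential Monte Carlo.

Part (b) covers the $d$-dimensional version of the normal example of Robert, Marin and Pillai, which compares $\mathcal N(\mu,\sigma_1^2I_d)$ with $\mathcal N(\mu,\sigma_2^2I_d)$. For data from the first model,
$$
J_1(\theta_1^*)=0,\qquad J_2(\theta_2^*)=\frac{d(\sigma_1^2-\sigma_2^2)}{2\sigma_2^4}\ne0.
$$

## 5 The case of Markov random fields

Let each observation be a centred Gaussian field on $d\ge5$ sites, with precision matrix $K$. In model 2, $K$ ranges over the symmetric matrices whose eigenvalues lie in a fixed compact interval of $(0,\infty)$. Model 1 imposes a neighbourhood graph: $K_{jk}=0$ whenever the distinct sites $j$ and $k$ are not neighbours.

Both likelihoods are functions of $\sum_iy_iy_i^{\mathsf T}$ alone. As in Grelaud et al. (2009), the Bayes factor based on this summary is exact.

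**Corollary 3.** *Suppose the graph is not a disjoint union of complete graphs. For $\pi_1$-almost every true $K$, every $p\ge1$ and every $0<\gamma<d/4-1$, Algorithm 1 with $\alpha_n=(n!)^{-\gamma}$ gives the true graph a posterior probability tending to zero.*

*Proof.* By the heat equation, $\Delta f_0/2$ is the derivative at $s=0$ of the density of $\mathcal N(0,K^{-1}+sI_d)$. This curve lies in model 2, and its precision matrix has derivative $-K^2$. Since $b=-\int\partial V_{\theta_0}\,\Delta f_0/2$, it follows that $\mathcal I^{-1}b=K^2$.

The graph has two non-neighbours $j,k$ with a common neighbour. Then $(K^2)_{jk}=\sum_lK_{jl}K_{lk}$ is a nonzero polynomial in the free entries of $K$. For almost every $K$ it does not vanish, so $K^2\notin E$ and $\mathcal D>0$. Theorem 2(a) applies. ∎

Using the whole sample thus produces an inconsistent procedure in the very setting where summaries were known to be safe.

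## 6 Smaller budgets

Theorem 2 concerns budgets that are powers of $n!$. The next two results show that the failure can begin at very modest budgets and persist without interruption. Put $h=n^{-1/d}$.

### 6.1 A scale illustration

Let $P_0$ have a bounded density. Assume that every 1-Lipschitz function $\Phi$ of an iid sample of any size satisfies
$$
\mathbb P(|\Phi-\mathbb E\Phi|>s)\le2e^{-cs^2}.\tag{15}
$$
This holds for every Lipschitz image of a normal law (Ledoux, 2001). Model 1 is $P_0$. Model 2 is the law of $\sigma x$ with $x\sim P_0$, and the prior density of $\sigma$ is bounded below near 1. The next result includes the order $p=1$ used by Bernton et al. (2019).

**Proposition 4.** *Let $d\ge7$ and $1\le p\le2$. If $\alpha_n=o(n^{-2/d})$ and $\log(1/\alpha_n)=o(n^{1-6/d})$, then $B_{12}^\epsilon\to0$ in probability under $P_0$.*

*Proof.* Let $\mathbf x$ be an independent copy of $\mathbf y$, and put $e(\sigma)^p=\mathbb EW_p(\mathbf y,\sigma\mathbf x)^p$. The distance $\varrho_i$ from $x_i$ to the nearest observation satisfies $\mathbb P(\varrho_i\le s\mid x_i)\le C(s/h)^d$. Hence
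$$
e(1)\ge ch,\qquad \mathbb E(\varrho_i^{p-2}\mid x_i)\le Ch^{p-2}.
$$

Label the observations so that $x_i$ is optimally matched with $y_i$, and put $\xi_i=x_i-y_i$ and $\zeta_i=(x_i+y_i)/2$. For $\sigma=1-t$,
$$
\sigma x_i-y_i=(1-t/2)\xi_i-t\zeta_i,\qquad x_i-\sigma y_i=(1-t/2)\xi_i+t\zeta_i.
$$
By concavity, for vectors $v\neq0$ and $v'$,
$$
\tfrac12(|v+v'|^p+|v-v'|^p)\le(|v|^2+|v'|^2)^{p/2}\le|v|^p+|v|^{p-2}|v'|^2.
$$
The variables $W_p(\mathbf y,\sigma\mathbf x)$ and $W_p(\sigma\mathbf y,\mathbf x)$ have the same law. Also $|\zeta_i|^2\le2|x_i|^2+|\xi_i|^2/2$ and $|\xi_i|\ge\varrho_i$. So, for small $t>0$,
$$
e(1-t)^p\le(1-t/4)\,e(1)^p+Ct^2h^{p-2}.
$$
For a small $c_1>0$ and all $t\in[c_1h^2,2c_1h^2]$, this gives $e(1-t)\le e(1)-2c_2h^3$ with $c_2>0$.

The distance $W_p$ is $n^{-1/2}$-Lipschitz in each sample, and $n^{-1/2}=o(h^3)$. Applying (15) to each sample in turn, for $\sigma\le1$,
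$$
\mathbb P\{|W_p(\mathbf y,\sigma\mathbf x)-e(\sigma)|\ge c_2h^3\}\le Ce^{-cnh^6}=o(\alpha_n).
$$
With probability tending to one, the tolerance $e(1)-c_2h^3$ therefore has acceptance rate at least $ch^2$, which exceeds $\alpha_n$. Thus $\epsilon\le e(1)-c_2h^3$. The same bound at $\sigma=1$, with Markov's inequality, gives $w_1^\epsilon=o_P(\alpha_n)$. ∎

### 6.2 A normal illustration

Let $p=2$. Model 1 is $\mathcal N(0,I_d)$ and generates the data. Model 2 is $\mathcal N(0,\sigma^2I_d)$, where $\sigma$ has a continuous positive prior density on a compact interval of $(0,\infty)$ with 1 in its interior.

**Theorem 5.** *(a) If $d\le4$, then $B_{12}^\epsilon\to\infty$ in probability for every sequence $\alpha_n\to0$.*

*(b) Let $d\ge5$ and $\alpha_n\ge(n!)^{-\gamma}$ for some $\gamma<d/4-1$. Assume that $\alpha_n=o(n^{-2/d})$ if $d\ge7$, and that $\log(1/\alpha_n)\ge n^{6/d-1}\log^3n$ if $d\in\{5,6\}$. Then $B_{12}^\epsilon\to0$ in probability.*

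Dimension five is therefore the first in which the failure occurs in this example. By Theorem 2(a), the exponent $d/4-1$ in (b) cannot be increased.

*Proof.* For standard normal samples and $d\ge3$, the expected squared $W_2$ distance between the empirical measure and its law is $O(n^{-2/d})$ (Ledoux and Zhu, 2021). Once $\alpha_n\le1/4$, Markov's inequality bounds $\epsilon$ by twice the conditional mean distance under model 1. Thus $\epsilon=O_P(h)$ for $d\ge4$. Adding independent coordinates only increases $W_2$, so $\epsilon=O_P(n^{-1/4})$ for $d\le4$.

View samples as vectors in $\mathbb R^M$, with $M=nd$. Put
$$
R=|\mathbf y|=\sqrt M+O_P(1),\qquad\rho_*=(R^2-n\epsilon^2)^{1/2},\qquad\omega=R-\rho_*\asymp\sqrt n\,\epsilon^2.
$$
Under both models, $\mathbf z=\rho U$, where $U$ is uniform on the unit sphere and independent of $\rho=|\mathbf z|$. Let $\phi(U)$ be the smallest angle between $U$ and a permuted copy of $\mathbf y$. Acceptance means that
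$$
\cos\phi(U)\ge\frac{\rho_*}R+\frac{(\rho-\rho_*)^2}{2\rho R}.\tag{16}
$$
The probability $g(\rho)$ of (16) is nondecreasing up to $\rho_*$ and nonincreasing afterwards. It vanishes unless $|\rho-R|\le\epsilon\sqrt n$.

We have $w_m^\epsilon=\int gk_m$, where $k_m$ is the density of $\rho$ under model $m$. Here $k_1$ is the $\chi_M$ density and $k_2(\rho)=\mathbb E\{\pi_2(\rho/\chi_M)/\chi_M\}$. In particular, $k_2\asymp n^{-1/2}$ on the support of $g$.

(a) Now $\omega=O_P(1)$, so $k_1$ is bounded below in probability on $[\rho_*-1,\rho_*+1]$. By unimodality,
$$
\int g\le(2\epsilon\sqrt n+1)\int_{\rho_*-1}^{\rho_*+1}g.
$$
Hence $w_2^\epsilon/w_1^\epsilon=O_P(\epsilon+n^{-1/2})$, which tends to zero.

(b) Let $\mathrm{cap}(\beta)$ be the probability of a spherical cap of angle $\beta$. It is at most $\sin^{M-1}\beta$ for $\beta\le\pi/2$. By (16), accepted angles are acute and satisfy $\sin\phi\le\epsilon\sqrt n/R\le\epsilon$. Therefore
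$$
\alpha_n\le\sup g\le n!\,\epsilon^{M-1}.\tag{17}
$$
It follows that $\epsilon\ge\frac12n^{-(1+\gamma)/d}\ge n^{-1/4}$ and $\omega\ge n^c$.

Put $\rho_1=\rho_*+\omega/4$ and $\rho_2=\rho_*+\omega/2$. For $\rho\le\rho_2$ we have $k_1(\rho)\le Ce^{-c\omega^2}=o(n^{-1/2})$. Splitting the first integral at $\rho_2$, and restricting the second to $[\rho_*,\rho_1]$, gives
$$
w_1^\epsilon\le o(w_2^\epsilon)+g(\rho_2),\qquad w_2^\epsilon\ge c\epsilon^2g(\rho_1).\tag{18}
$$
It is enough to show that $g(\rho_2)/g(\rho_1)$ decays faster than every power of $n$.

Let $\phi_1>\phi_2$ be the largest angles allowed by (16) at $\rho_1$ and $\rho_2$. Their cosines differ by at least $c\omega^2/R^2\ge c\epsilon^4$, and their sines are at most $\epsilon$. So $s=\phi_1-\phi_2\ge c\epsilon^3$.

Write $g(\rho_1)=e^{-t}=\mathrm{cap}(\beta)$. There are two cases.

- If $\epsilon\le h/2$, then (17) gives $t\ge cn$. Hence $\epsilon^3\sqrt{nt}\ge cn^{1/4}$.
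- If $\epsilon>h/2$, then (18) and $w_2^\epsilon\le2\alpha_n$ give $t\ge\log(h^2/\alpha_n)-C$. Moreover $\epsilon^3\sqrt{nt}\ge cn^{1/2-3/d}\sqrt t$.

In both cases the assumptions on $\alpha_n$ imply
$$
t\to\infty,\qquad\epsilon^3\sqrt{nt}\,/\log n\to\infty.\tag{19}
$$

The set $\{\phi\le\phi_1\}$ contains the $s$-neighbourhood of $\{\phi\le\phi_2\}$. Among sets of given measure, caps have the smallest neighbourhoods (Lévy's isoperimetric inequality; Ledoux, 2001). Hence $g(\rho_2)\le\mathrm{cap}(\beta-s)$.

Now $\mathrm{cap}(\beta)$ is proportional to $\int_0^\beta\sin^{M-2}v\,dv$, and $\sin(v-s)\le e^{-s\cot\beta}\sin v$ for $s\le v\le\beta$, by log-concavity of the sine. Thus
$$
g(\rho_2)/g(\rho_1)\le\exp\{-(M-2)s\cot\beta\}.
$$
Finally, represent $U$ as a normalised standard normal vector. Its last $M-1$ coordinates have squared norm at most $2M$ with probability at least $1/2$, so
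$$
e^{-t}=\mathrm{cap}(\beta)\ge\tfrac12\,\mathbb P\{\mathcal N(0,1)\ge\sqrt{2M}\cot\beta\}\ge c\,e^{-2M\cot^2\beta}.
$$
This gives $\cot\beta\ge c\sqrt{t/M}$, and therefore $g(\rho_2)/g(\rho_1)\le\exp(-c\epsilon^3\sqrt{nt})$. The result follows from (19). ∎

## 7 Conclusion

For a fixed sample, a Wasserstein distance removes the limiting discrepancy caused by summary statistics. In dimension five and above, however, that limit is approached only at a factorial cost. Before it is reached, lowering the tolerance can leave the user with decisive evidence for the wrong model.

Two gaps remain. For general models, Theorem 2 says nothing about budgets of size $(n!)^{o(1)}$, which we have treated only in the examples of Section 6. In dimensions five and six, polynomial budgets are not covered even there. The results also concern continuous iid observations, and do not bear on the discrete allele counts of Sousa et al. (2009).

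As a final remark, consistency can be restored with the same distance by replacing overlapping balls with the cells of a partition. The output is then an exact posterior given a statistic, which is the calibration principle behind the noisy ABC of Fearnhead and Prangle (2012). Draw $k_n$ pilot samples from the prior predictive distribution. Let $\eta(\mathbf z)$ be the index of the pilot closest to $\mathbf z$ in $W_p$, with ties broken by index, and accept $\mathbf z$ when $\eta(\mathbf z)=\eta(\mathbf y)$.

**Proposition 6.** *Suppose that all sampling laws have finite $p$th moments and that the two priors induce mutually singular distributions on these laws. Let $\mathbf y$ be drawn from the prior predictive distribution. If $k_n\to\infty$, at any rate, the posterior probability that this procedure assigns to the generating model tends to one in probability. The expected number of simulations per acceptance is at most $k_n$.*

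*Proof.* Let $P$ be the law that generated $\mathbf y$. Empirical measures converge in $W_p$. By separability, the distance from $P$ to the nearest of $k$ independent prior draws tends to zero as $k\to\infty$. The empirical measure of the pilot with index $\eta(\mathbf y)$ therefore converges to $P$ in probability.

For any $\delta>0$, the two induced distributions give mass at least $1-\delta$ to two disjoint compact sets. Choosing the set closer to this pilot identifies the model with asymptotic error at most $\delta$.

The procedure returns $\varpi=\mathbb P(m=1\mid\eta(\mathbf y),\text{pilots})$. The Bayes error $\mathbb E\min(\varpi,1-\varpi)$ is at most that of the preceding rule, so it tends to zero. The expected posterior probability of the wrong model is $2\,\mathbb E\{\varpi(1-\varpi)\}$, which also tends to zero.

Lastly, a cell of predictive probability $s$ contains $\mathbf y$ with probability $s$ and costs $1/s$ simulations per acceptance. Summing over cells gives at most $k_n$. ∎

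This correction selects the right model at a small cost. It does not in general recover the value of $B_{12}$, so the warning of Robert, Marin and Pillai still applies to it.
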